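# Gradient Dominance for Holomorphic Neural Networks: Almost Every Convergent Training Run Interpolates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient methods fit neural networks remarkably well. The gradient dominance and regularity conditions explain their linear convergence near a good minimizer, but not why training arrives there. In this paper, we study this question for all networks with complex weights and holomorphic activations, whatever their depth, widths, shortcuts and weight sharing. For almost all labels, we show that both conditions hold at every local minimizer of the square loss. From almost every initialization, of any scale, gradient flow either leaves every compact set or converges to such a minimizer at a linear rate. Small-step gradient descent behaves in the same way whenever it converges. The limit has zero loss as soon as the Jacobian of the network has full row rank at a single parameter, which is necessary for fitting generic labels at all. Thus no overparameterization beyond the interpolation threshold is needed. This is false for real weights. The main tool is a criterion for avoiding degenerate saddle points, to which strict saddle theory does not apply. For complex linear residual networks, we also exclude divergence under explicit conditions.

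## 1 Introduction

Deep networks are trained by running first-order algorithms on nonconvex loss functions, and these algorithms usually succeed. A large literature seeks to explain this through the landscape of the loss. Two landscape properties play a special role, because each of them yields linear convergence.

Let $\theta^*$ be a local minimizer of a function $f$. The first property is the *gradient dominance condition* (Karimi et al., 2016), which asks that
$$f(\theta)-f(\theta^*)\le \lambda_f\|\nabla f(\theta)\|^2 \tag{1}$$
for some $\lambda_f>0$ and all $\theta$ near $\theta^*$. The second is the *regularity condition* (Candès et al., 2015), which asks that
$$\langle\nabla f(\theta),\theta-\theta^\sharp\rangle\ge\alpha\|\nabla f(\theta)\|^2+\beta\|\theta-\theta^\sharp\|^2 \tag{2}$$
for some $\alpha,\beta>0$ and all $\theta$ near $\theta^*$. Here $\theta^\sharp$ is the local minimizer closest to $\theta$.

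Zhou and Liang (2017) proved (1), and a directional form of (2), near global minimizers of linear, linear residual and one-hidden-layer networks. Their weight matrices are square and the number of samples equals the dimension. They asked whether such results extend to deep nonlinear networks, and whether they can be used to analyze training.

For real weights there is an obstruction. Even wide networks have suboptimal local minimizers, for label sets of positive measure (Ding et al., 2019). The goal of this paper is to show that the obstruction disappears, for every architecture at once, when the same network is trained with complex weights.

### 1.1 Our Contributions

We consider any network whose outputs on the training inputs depend holomorphically on its parameters. We say that it has *full capacity* if its Jacobian has full row rank at one parameter value or more.

**Gradient dominance and regularity conditions:** For almost all labels, every local minimizer satisfies (1) and (2). Under full capacity, every local minimizer has zero loss (Theorem 1).

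**Convergence of gradient descent:** For almost all labels and almost every initialization, a bounded gradient flow converges linearly to such a minimizer. So does a convergent gradient descent sequence with a small step size (Theorem 3, our main result). Without full capacity, almost no labels can be fitted by any method, so the threshold for zero loss is exact. For example, one hidden layer with $\lceil m/d\rceil$ neurons suffices for $m$ generic samples in dimension $d$. A residual network with $m$ blocks of one neuron each suffices for any $m$ distinct inputs.

**Degenerate saddle points:** Deep networks have saddle points with vanishing Hessian, even for generic labels. We prove that a real-analytic function almost surely does not trap gradient descent at such points if its small Hessian eigenvalues cancel to first order and its critical set is thin (Theorem 2).

We do not prove that trajectories are bounded in general. We do prove it for linear residual networks under explicit conditions, which gives unconditional convergence there (Theorem 4).

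### 1.2 Related Work

**Gradient dominance and regularity conditions:** Hardt and Ma (2017) proved gradient dominance for linear residual networks near the identity. By Sard's theorem, generic labels make the zero-loss set a manifold on which the Jacobian is onto (Cooper, 2021), so (1) holds there (Josz and Ouyang, 2026). Rebjock and Boumal (2025) showed that (1) is equivalent to the Morse–Bott property. Elhishi et al. (2026) found the worst-case Łojasiewicz exponents of deep matrix factorization. These results do not exclude convergence to other critical points.

**Global convergence:** Kernel-regime analyses require large widths and particular initializations (Du et al., 2019; Allen-Zhu et al., 2019). Mean-field analyses show that limits of gradient flow are optimal for infinitely wide shallow models (Chizat and Bach, 2018; Petit et al., 2026). Theorem 3 has the same conditional form, but it holds for finite networks of any depth and gives a rate. Lee et al. (2019) proved that strict saddle points are almost surely avoided. Non-strict ones occur already in deep linear networks (Bah et al., 2022).

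**Complex weights:** The idea that harmonicity removes local minima is not new. It underlies descent proofs of the fundamental theorem of algebra (see Smale, 1981). Andoni et al. (2014) used complex perturbations to exclude robust local minima of wide shallow networks. Liu (2021) excluded spurious local minima for shallow complex networks with quadratic activation. Baldi and Lu (2012) treated complex linear autoencoders, and Panigrahy et al. (2018) used Earnshaw's theorem for specially designed activations. To our knowledge, no earlier result covers arbitrary architectures, the exact threshold, or the dynamics at degenerate saddle points.

## 2 Preliminaries of Holomorphic Neural Networks

### 2.1 Loss Function and Capacity

Fix $m$ training inputs, which may be real. Stack all outputs of the network on these inputs into a vector $F(\theta)\in\mathbb C^N$. We assume only that $F$ is holomorphic on a connected open set $\Omega\subset\mathbb C^p$. For entire activations, such as polynomials, $\sin$, $\mathrm{erf}$ and GELU, we have $\Omega=\mathbb C^p$. For $\tanh$ or the sigmoid, we remove the parameters at which a pre-activation is a pole. Given labels $y\in\mathbb C^N$, the loss is
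$$f(\theta)=\tfrac12\|F(\theta)-y\|^2 .$$

We identify $\mathbb C^p$ with $\mathbb R^{2p}$. The gradient $\nabla f$ and the Hessian $H$ are the usual real ones, and $H[e]=\langle e,He\rangle$. We write $J$ for the complex Jacobian of $F$ and $\dagger$ for the conjugate transpose, so that $\nabla f=J^\dagger(F-y)$. "Almost every" refers to Lebesgue measure. In particular, our statements about labels hold almost surely after an arbitrarily small complex Gaussian perturbation of any given labels.

Let $\bar\rho=\max_{\Omega}\operatorname{rank}_{\mathbb C}J$. We call $\theta$ *regular* if $\operatorname{rank}_{\mathbb C}J(\theta)=\bar\rho$. Almost every $\theta$ is regular, and full capacity means $\bar\rho=N$. If $\bar\rho<N$, then $F(\Omega)$ is a null set by Sard's theorem.

Holomorphy enters mainly through one identity. We have $H[e]=\|Je\|^2+\operatorname{Re}\big((F-y)^\dagger D^2F(e,e)\big)$, and the second term changes sign when $e$ is replaced by $ie$. Hence
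$$H[e]+H[ie]=2\|Je\|^2\qquad\text{for all }e\in\mathbb C^p. \tag{3}$$

### 2.2 Three Neural Networks

**Proposition 1.** *Let $\sigma$ be entire and not a polynomial. The following networks have full capacity.*

*(a) The linear residual network $F=W_l\cdots W_1X$ with $W_k=I+A_{kr}\cdots A_{k1}$, for any depth $l$ and shortcut depth $r$, when $X\in\mathbb C^{d\times d}$ is invertible and all inner widths are at least $d$.*

*(b) The network $x\mapsto\sum_{j=1}^ha_j\sigma(u_j^\top x+b_j)$, for almost every choice of $m\le hd$ inputs in $\mathbb R^d$.*

*(c) The residual network on $\mathbb C^d$ with blocks $z\mapsto z+V_k\sigma(U_kz+b_k)$, for any $m$ distinct inputs, when the blocks have at least $m$ neurons in total.*

Part (b) is a rank computation of Madden and Thrampoulidis (2024), and we include a short proof. For any other architecture, full capacity can be tested by computing one Jacobian at a random parameter.

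## 3 Gradient Dominance and Regularity Conditions

Our first step holds for real networks as well. It says that, for generic labels, a direction of small curvature hardly changes the outputs.

**Proposition 2.** *Let $F$ be a real-analytic map from an open subset of $\mathbb R^D$ to $\mathbb R^M$, with Jacobian $J$, and let $f=\frac12\|F-y\|^2$. For almost every $y$ and every compact subset $K$ of the domain, there is a constant $C$ such that*
$$\|J(\theta)e\|\le C\big(\|H(\theta)e\|+\|\nabla f(\theta)\|\,\|e\|\big)\qquad\text{for all }\theta\in K,\ e\in\mathbb R^D. \tag{4}$$

This is a Bertini–Sard statement in the spirit of Teissier (1977). See Drusvyatskiy et al. (2016) for related genericity results in optimization. The important feature of (4) is that it holds on whole neighborhoods of degenerate critical points.

Combining (3) and (4) constrains the Hessian spectrum. We write $\lambda_1(\theta)\le\lambda_2(\theta)\le\cdots$ for the eigenvalues of $H(\theta)$.

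**Proposition 3.** *Consider a holomorphic network. For almost every $y$, the following hold at every critical point $\theta^*$ with $H(\theta^*)\succeq0$, where $s=\dim_{\mathbb R}\ker H(\theta^*)$.*

*(i) $\ker H(\theta^*)=\ker J(\theta^*)$.*

*(ii) There is a constant $C$ such that, for all $\theta$ near $\theta^*$,*
$$\sum_{a=1}^s\lambda_a(\theta)\le C\Big(\sum_{a=1}^s\lambda_a(\theta)^2+\|\nabla f(\theta)\|\Big). \tag{5}$$

*(iii) If $\theta^*$ is not regular, then $s\ge 2$, and the critical points near $\theta^*$ form a set of real dimension less than $s$.*

We obtain the following description of all local minimizers.

**Theorem 1.** *Consider a holomorphic network. For almost every $y$, every local minimizer $\theta^*$ of $f$ is regular. The local minimizers near $\theta^*$ form a submanifold, and (1) and (2) hold in a neighborhood of $\theta^*$. If the network has full capacity, then $f(\theta^*)=0$.*

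Neither hypothesis can be dropped.

- The real map $F(u)=u^3-3u$ is onto, but $u=-1$ is a suboptimal local minimizer for every $y>2$.
- The holomorphic map $F(u,\zeta)=(u,u^2\zeta)$ has full capacity. For the special label $y=(0,1)$, we have $2f\ge1+(1-2|\zeta|)|u|^2$. Hence every point with $u=0$ and $|\zeta|<1/2$ is a suboptimal local minimizer.

The second example also shows that Theorem 1 does not follow from the minimum modulus principle.

## 4 Convergence of Gradient Descent

We consider gradient flow $\dot\theta=-\nabla f(\theta)$ and gradient descent $\theta_{n+1}=\theta_n-\eta\nabla f(\theta_n)$.

### 4.1 Degenerate Saddle Points

The absence of spurious local minimizers does not imply that training succeeds. For instance, the saddle point of $x\mapsto x^3$ attracts a half-line. The next theorem excludes this behavior. It concerns arbitrary real-analytic functions.

**Theorem 2.** *Let $f$ be real-analytic near a critical point $\theta^*\in\mathbb R^D$, with $H(\theta^*)\succeq0$ and $s=\dim\ker H(\theta^*)\ge1$. Suppose that (5) holds near $\theta^*$, and that the critical points near $\theta^*$ form a set of dimension less than $s$. Let $T$ be either the time-one map of gradient flow, or the gradient descent map with $\eta\lambda_{\max}(H(\theta^*))<1$. Then $\theta^*$ has a neighborhood $U$ such that*
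$$\{\theta:\ T^n\theta\in U\text{ for all }n\ge0\}$$
*has measure zero.*

The proof tracks $s$-dimensional volume along the slow directions. By (5), this volume contracts only at the rate of the *square* of the negative curvature. If that rate is summable, a set of positive measure cannot collapse onto a thin critical set. If it is not summable, the orbit lingers near almost constant negative curvature for so long that the probability of this event outweighs all earlier contraction.

### 4.2 Holomorphic Neural Networks

**Theorem 3.** *Consider a holomorphic network. For almost every $y$, the following hold.*

*(i) For almost every initialization, gradient flow either eventually leaves every compact subset of $\Omega$, or converges to a local minimizer $\theta^*$.*

*(ii) For every $\eta>0$ and almost every initialization, if gradient descent converges to a point $\theta^*\in\Omega$ with $\eta\lambda_{\max}(H(\theta^*))<1$, then $\theta^*$ is a local minimizer.*

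*In both cases (1) and (2) hold near $\theta^*$, and the loss and the parameters converge at a linear rate. If the network has full capacity, then $f(\theta^*)=0$.*

Thus, for an entire network with full capacity, almost every gradient flow has one of two fates: the weights tend to infinity, or the loss tends to zero exponentially fast. The hypotheses in (ii) hold whenever the iterates stay in a compact convex subset of $\Omega$ on which $\eta\|H\|<1$ (Absil et al., 2005). The rate is asymptotic and its constants depend on the trajectory.

### 4.3 Linear Residual Neural Networks

For plain linear networks, boundedness follows from conservation laws (Bah et al., 2022). When $r\ge2$, the shortcuts destroy these laws between blocks. We show that they survive approximately, which is enough.

**Theorem 4.** *Consider the network of Proposition 1(a) in one of the following settings.*

*(a) The matrices $A_{kq}$ are square, $r$ is arbitrary, and initially $A_{kq}A_{kq}^\dagger\succ A_{k(q+1)}^\dagger A_{k(q+1)}$ for all $k$ and all $q<r$.*

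*(b) $r=2$, all inner widths are at least $2d$, and the initialization is unrestricted.*

*For almost all labels and almost every such initialization, gradient flow converges to a point of zero loss at a linear rate.*

## 5 Conclusion

In this paper, we showed that for holomorphic networks with generic labels, the gradient dominance and regularity conditions hold at every local minimizer, and that almost every convergent training run ends at such a point. The limit has zero loss exactly when the architecture can fit generic labels. Several questions remain. Is divergence a null event for every polynomial network with full capacity? How long does training take to enter the region where (1) holds? Which real architectures satisfy the trace condition (5), or a substitute for it?

---

# Supplementary Materials

## A Proof of Main Results

We use the following published facts.

**(F1)** (van den Dries and Miller, 1996.) Globally subanalytic sets, called *definable* below, include the graphs of analytic functions restricted to closed balls. They are closed under Boolean operations and projections, and every definable family of nonempty sets has a definable selection. A definable subset of $\mathbb R^b$ with empty interior has dimension less than $b$ and measure zero. If $\mathcal W\subset\mathbb R^a\times\mathbb R^b$ is definable, then for almost every $y\in\mathbb R^b$ its fiber over $y$ is empty or has dimension at most $\dim\mathcal W-b$.

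**(F2)** (Puiseux's theorem with parameters; Pawłucki, 1984, combined with analytic cell decomposition.) Let $V$ be a nonempty open set, and let $u$ be a bounded definable map on $(0,1)\times V$. There are a ball $V'\subset V$, a number $t_0>0$ and an integer $q\ge1$ such that $(t,y)\mapsto u(t^q,y)$ extends from $(0,t_0)\times V'$ to an analytic map on $(-t_0,t_0)\times V'$.

**(F3)** (Łojasiewicz, 1984; Absil and Kurdyka, 2006.) If $f$ is real-analytic near $\theta^*$, then $|f-f(\theta^*)|^\mu\le C\|\nabla f\|$ near $\theta^*$ for some $\mu\in(\frac12,1)$. A gradient flow with an accumulation point in the domain converges to it. Every local minimizer is Lyapunov stable.

**(F4)** (Shub, 1987, Theorem III.7.) Suppose that a smooth local diffeomorphism fixes $\theta^*$ and that its derivative there has an eigenvalue of modulus greater than one. Then the points whose orbits stay in a small neighborhood of $\theta^*$ lie in a submanifold of positive codimension.

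**(F5)** (D'Acunto and Kurdyka, 2021.) For a real polynomial $f$, every piece of a gradient trajectory contained in a ball of radius $R$ has length at most $CR$. The constant $C$ depends only on the degree and the dimension.

### Proof of Proposition 1

(a) Let every $A_{kq}$ be a rectangular identity matrix, so that $W_k=2I$. Varying $A_{lr}$ produces every variation of $W_l$, and $W_{l-1}\cdots W_1X$ is invertible.

(b) The minors of $J$ are analytic in the inputs and the parameters, and deleting samples preserves full row rank. It therefore suffices to give one example with $m=hd$. Choose $0<c_1<\dots<c_h$ and take the inputs $c_ie_t$ for $i\le h$ and $t\le d$, where $e_t$ are the coordinate vectors. Put $a_j=1$, $b_j=0$ and $u_j=\omega_j(1,\dots,1)^\top$.

The Jacobian with respect to the $u_j$ is block diagonal, with $d$ blocks equal to $[c_i\sigma'(c_i\omega_j)]_{i,j}$. Suppose that $\sum_i\gamma_i\sigma'(c_i\omega)\equiv0$. Since $\sigma'$ has infinitely many nonzero Taylor coefficients, $\sum_i\gamma_ic_i^n=0$ for infinitely many $n$, which forces $\gamma=0$. Hence the blocks are invertible for suitable $\omega_j$.

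(c) When all $V_k=0$, the derivative with respect to the $V_k$ sends $(\delta v_j)_j$ to $\big(\sum_j\delta v_j\,\sigma(u_j^\top x_i+b_j)\big)_{i\le m}$, where $j$ ranges over all neurons. It suffices to show that the vectors $(\sigma(u^\top x_i+b))_{i\le m}$ span $\mathbb C^m$.

Choose $u_0$ such that the numbers $c_i=u_0^\top x_i$ are distinct, and $b$ such that $\sigma^{(n)}(b)\ne0$ for $0\le n<m$. The first $m$ Taylor coefficients of $t\mapsto(\sigma(tc_i+b))_i$ are nonzero multiples of the columns of an invertible Vandermonde matrix. ∎

### Proof of Proposition 2

Countably many open balls, whose closures lie in the domain, cover the domain. So we may assume that $K$ is one closed ball. We write $f_y$ and $H_y$ to show the dependence on $y$.

The set of $y$ for which no constant $C$ works is definable. Suppose that it is not null. Then it contains a ball $V$. By (F1), there is a definable map $u:(0,1)\times V\to K$ such that (4), with labels $y$ and constant $1/t$, fails at $u(t,y)$ for some $e$.

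Apply (F2), and put
$$\vartheta(t,y)=u(t^q,y),\qquad \gamma(t,y)=\nabla f_y(\vartheta(t,y)).$$
After shrinking $t_0$ and $V'$, both maps are analytic on $(-t_0,t_0)\times V'$. Either $\gamma\equiv0$, or $\gamma=t^a\tilde\gamma$ with $\tilde\gamma$ analytic and $\tilde\gamma(0,y_0)\ne0$ for some $y_0\in V'$. In both cases there are $y_0$ and $C$ such that, for all small $t>0$,
$$\|\partial_y\vartheta(t,y_0)\|\le C,\qquad\|\partial_y\gamma(t,y_0)\|\le C\|\gamma(t,y_0)\|.$$

Since $\nabla f_y=J^\top(F-y)$, differentiation in $y$ gives $\partial_y\gamma=H_y\,\partial_y\vartheta-J^\top$. Transposing, we obtain
$$Je=(\partial_y\vartheta)^\top H_ye-(\partial_y\gamma)^\top e\qquad\text{for all }e.$$
Thus (4) holds at $\vartheta(t,y_0)$ with a constant independent of $t$. This contradicts the choice of $u$ as $t\to0$. ∎

### Proof of Proposition 3

We take $y$ outside the null set of Proposition 2.

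(i) If $He=0$ at $\theta^*$, then $Je=0$ by (4). If $Je=0$, then $H[e]+H[ie]=0$ by (3). Since $H\succeq0$, this gives $H[e]=0$ and hence $He=0$.

(ii) Let $e_1,\dots,e_s$ be orthonormal eigenvectors of $H(\theta)$ for $\lambda_1,\dots,\lambda_s$. The vectors $ie_1,\dots,ie_s$ are also orthonormal. Ky Fan's minimum principle and (3) give
$$\sum_{a\le s}\lambda_a\le\sum_{a\le s}H[ie_a]=2\sum_{a\le s}\|Je_a\|^2-\sum_{a\le s}\lambda_a .$$
Hence $\sum_a\lambda_a\le\sum_a\|Je_a\|^2$. By (4), $\|Je_a\|\le C(|\lambda_a|+\|\nabla f\|)$, and (5) follows.

(iii) For a closed ball $K\subset\Omega$ and $\rho\le\bar\rho$, consider the definable set
$$\mathcal W_\rho=\{(\theta,y):\ \theta\in K,\ \operatorname{rank}_{\mathbb C}J(\theta)=\rho,\ J(\theta)^\dagger(F(\theta)-y)=0\}.$$
For each $\theta$ of rank $\rho$, the admissible $y$ form an affine space of real dimension $2(N-\rho)$. The set of such $\theta$ has dimension at most $2p$. If $\rho<\bar\rho$, its dimension is less than $2p$, because it lies in a proper analytic subset of the connected set $\Omega$.

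By (F1), for almost every $y$, the critical points of rank $\rho$ in $K$ form a set of dimension at most $2(p-\rho)$, with strict inequality if $\rho<\bar\rho$. We require this for all $\rho$ and for countably many balls whose interiors cover $\Omega$.

Now let $\theta^*$ have rank $\rho<\bar\rho\le p$. By (i), $s=2(p-\rho)\ge2$. All nearby points have rank at least $\rho$, so the nearby critical points form a set of dimension less than $s$. ∎

### Proof of Theorem 1

We use Theorem 2, which is proved independently below. Take $y$ as in Proposition 3, and let $\theta^*$ be a local minimizer. Then $H(\theta^*)\succeq0$.

If $\theta^*$ were not regular, Proposition 3 and Theorem 2 would give a neighborhood in which only a null set of gradient flows remains forever. This contradicts Lyapunov stability (F3). Hence $\theta^*$ is regular. The remaining claims follow from the next lemma.

**Lemma 1.** *Let $y$ be as in Proposition 3, and let $\theta^*$ be a regular critical point with $H(\theta^*)\succeq0$. Then $\theta^*$ is a local minimizer, the nearby critical points form a submanifold of local minimizers, and (1) and (2) hold near $\theta^*$. Under full capacity, $f(\theta^*)=0$.*

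*Proof.* The rank of $J$ is constant near $\theta^*$. By the constant rank theorem, the local fiber $\mathcal M$ of $F$ through $\theta^*$ is a submanifold with tangent space $\ker J$, and the range of $J$ is constant along $\mathcal M$. So $\mathcal M$ consists of critical points with the same loss. By Proposition 3(i) and continuity, there is $\mu_0>0$ such that $H\succeq\mu_0I$ on the normal spaces of $\mathcal M$ near $\theta^*$.

For $\theta$ near $\theta^*$, let $\theta^\sharp$ be its projection onto $\mathcal M$, and let $v=\theta-\theta^\sharp$. The vector $v$ is normal to $\mathcal M$, so Taylor expansion at $\theta^\sharp$ gives
$$\tfrac{\mu_0}4\|v\|^2\le f(\theta)-f(\theta^*)\le C\|v\|^2,\qquad\langle\nabla f(\theta),v\rangle\ge\tfrac{\mu_0}2\|v\|^2,\qquad\|\nabla f(\theta)\|\le C\|v\|.$$
These inequalities show that $\mathcal M$ contains all nearby critical points, that its points are local minimizers, and that (1) and (2) hold.

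Under full capacity, $J(\theta^*)$ is onto. Then $J^\dagger(F-y)=0$ gives $F(\theta^*)=y$. ∎

### Proof of Theorem 2

Put $\chi(\lambda)=1-\eta\lambda$ for gradient descent. For gradient flow, put $\chi(\lambda)=e^{-\lambda}$ and $\eta=1$. Let $E=\ker H(\theta^*)$, and let $\Pi$ be the orthogonal projection onto $E$. We take $U$ to be a sufficiently small closed ball centered at $\theta^*$. The constants $c,C>0$ depend only on $f$, $\eta$ and $U$.

On $U$ we have
$$\|T\theta-\theta\|\le C\|\nabla f\|,\qquad f(T\theta)\le f(\theta)-c\|\nabla f\|^2,\qquad DT=\chi(H)+O(\|\nabla f\|), \tag{6}$$
where $\nabla f$, $H$ and $DT$ are evaluated at $\theta$. For gradient descent this is immediate. For the flow, $\|\nabla f\|$ changes by a bounded factor in unit time, so $H$ changes by $O(\|\nabla f(\theta)\|)$.

Let $E(\theta)$ be the span of the eigenvectors for $\lambda_1(\theta),\dots,\lambda_s(\theta)$. By the spectral gap at $\theta^*$, we may assume the following on $U$.

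- The subspace $E(\theta)$ is Lipschitz in $\theta$, and its unit vectors $e$ satisfy $\|e-\Pi e\|\le\frac1{10}$.
- The matrix $\chi(H(\theta))$ is uniformly positive definite. Its norm on $E(\theta)^\perp$ is at most $\kappa$ times its least eigenvalue on $E(\theta)$, for a fixed $\kappa<1$.
- The Lipschitz function $\nu(\theta)=\max\{0,-\lambda_1(\theta)\}$ is at most $\min\{1,1/\eta\}$.

Let $\Lambda=\max_{a\le s}|\lambda_a|$. By (5), $\Lambda\le s\nu+C(\Lambda^2+\|\nabla f\|)$. Since $\Lambda$ is small, this yields $\Lambda\le2s\nu+C\|\nabla f\|$. Using $\log\chi(\lambda)\ge-\eta\lambda-C\lambda^2$ for small $\lambda$, and (5) again, we obtain
$$\prod_{a\le s}\chi(\lambda_a)\ge\exp\big(-C(\nu^2+\|\nabla f\|)\big). \tag{7}$$

Fix an affine $s$-plane $\mathcal D$ parallel to $E$. Let $B$ be the compact set of points of $\mathcal D$ whose orbits stay in $U$, and let $\operatorname{vol}$ denote $s$-dimensional measure. By Fubini's theorem, it suffices to prove $\operatorname{vol}(B)=0$. For $\theta\in B$, write
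$$\theta_n=T^n\theta,\qquad g_n=\|\nabla f(\theta_n)\|,\qquad\nu_n=\nu(\theta_n),\qquad L_n=\sum_{j<n}\nu_j^2 .$$

**Step 1: The orbits have short tails.** Let $\Delta_n=f(\theta_n)-f(\theta^*)$. By (6), $\Delta_n$ is nonincreasing and $g_n\to0$. By (F3), $\Delta_n\downarrow0$ and $g_n\ge c\Delta_n^\mu$. Together with (6) and concavity, this gives
$$\Delta_{n+1}\le\Delta_n-c\Delta_n^{2\mu},\qquad cg_n\le\Delta_n^{1-\mu}-\Delta_{n+1}^{1-\mu}.$$
The first inequality implies $\Delta_n\le C(n+1)^{-1/(2\mu-1)}$. Summing the second, we find $\delta>0$ such that, uniformly on $B$,
$$\sum_{j\ge n}g_j\le C(n+1)^{-\delta}. \tag{8}$$
In particular, $\sum_{j\ge1}g_j\log j<\infty$. Moreover, $\theta_n$ lies within $C(n+1)^{-\delta}$ of the compact set $Z$ of critical points in $U$.

**Step 2: Volume contracts by at most $e^{CL_n}$.** Define $x_n(\theta)=\Pi\theta_n$. We claim that, for every Borel set $S\subset B$ on which $L_n\le q$,
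$$\operatorname{vol}(S)\le Ce^{Cq}\operatorname{vol}(x_n(S)). \tag{9}$$

Consider the cone $\mathcal K=\{v:\|v-\Pi v\|\le\frac1{10}\|\Pi v\|\}$. The matrix $DT(\theta^*)$ is the identity on $E$ and a strict contraction on $E^\perp$. Hence every matrix close to it maps $\mathcal K\setminus\{0\}$ into itself. This applies to $DT$ on $U$ and to its averages along segments in $U$. Therefore $\theta_n-\theta_n'\in\mathcal K\setminus\{0\}$ for distinct $\theta,\theta'\in B$, so $x_n$ is injective on $B$. Likewise, the plane $P_j=DT^j(\theta)E$ lies in $\mathcal K$.

Write $P_j$ as the graph of a linear map from $E(\theta_j)$ to $E(\theta_j)^\perp$, and let $\alpha_j\le\frac12$ be the norm of this map. Applying $\chi(H(\theta_j))$ multiplies the norm by at most $\kappa$. Replacing $\chi(H(\theta_j))$ by $DT(\theta_j)$, and $E(\theta_j)$ by $E(\theta_{j+1})$, changes it by $O(g_j)$. Thus $\alpha_{j+1}\le\kappa\alpha_j+Cg_j$, and $\sum_j\alpha_j\le C$ by (8).

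Orthogonal projection onto $E(\theta_j)$ commutes with $\chi(H(\theta_j))$ and does not increase volume. Hence $DT(\theta_j)$ multiplies $s$-volume on $P_j$ by at least
$$e^{-Cg_j}(1+\alpha_j^2)^{-s/2}\prod_{a\le s}\chi(\lambda_a(\theta_j)).$$
Also, $\Pi$ multiplies volume on $P_n\subset\mathcal K$ by at least $c$. By (7) and (8), $|\det Dx_n|\ge ce^{-CL_n}$ on $B$. The area formula gives (9).

**Step 3: Lingering at negative curvature is rare.** We will choose a small $\varepsilon>0$ and then a large $\Gamma\ge1$. Call an index $n\ge3$ *slow* for $\theta\in B$ if
$$\nu_n\ge\frac1n\quad\text{and}\quad\sum_{j=n}^{n+w_n-1}g_j\le\varepsilon\nu_n,\qquad\text{where }w_n=\Big\lceil\frac{\Gamma(L_n+\log n)}{\nu_n}\Big\rceil .$$
We claim that almost every $\theta\in B$ has only finitely many slow indices. In this step, $C$ is independent of $\varepsilon$ and $\Gamma$.

Fix $n$, and partition $U$ into at most $C(n/\varepsilon)^D$ Borel cells of diameter at most $\varepsilon/n$. Fix one cell and an integer $q\ge0$. Let $S$ be the set of $\theta\in B$ for which $n$ is slow, $\lfloor L_n\rfloor=q$, and $\theta_n$ lies in that cell. Suppose that $S$ is nonempty. Pick $\bar\theta\in S$, and put $\bar H=H(\bar\theta_n)$ and $\bar\nu=\nu(\bar\theta_n)\ge1/n$.

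For small $\varepsilon$, every $\theta\in S$ has $\nu_n\in[\bar\nu/2,2\bar\nu]$. Consequently,
$$w_n\ge w:=\Big\lceil\frac{\Gamma(q+\log n)}{2\bar\nu}\Big\rceil ,$$
and $\theta_n,\dots,\theta_{n+w}$ all lie within $C\varepsilon\bar\nu$ of $\bar\theta_n$. We also have $\|\nabla f(\bar\theta_n)\|\le\varepsilon\bar\nu$. By (6), on the intersection of this ball with $U$,
$$\|DT-\chi(\bar H)\|\le C\varepsilon\bar\nu. \tag{10}$$

Divide $[-\bar\nu,-\bar\nu/2]$ into $D$ equal intervals. The least eigenvalue of $\bar H$ is $-\bar\nu$, so one of the intervals has no eigenvalue in its interior. Write it as $[-\tau,-\tau+\bar\nu/(2D)]$. Decompose vectors as $v=v^++v^-$, where $v^+$ is the component along the eigenvectors of $\bar H$ with eigenvalues at most $-\tau$. Since $\chi'\le-\eta$ on $(-\infty,0]$,
$$\chi(-\tau)\ge1+\frac{\eta\bar\nu}2,\qquad\chi(-\tau)-\chi\Big(-\tau+\frac{\bar\nu}{2D}\Big)\ge\frac{\eta\bar\nu}{2D}.$$

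Fix $\varepsilon$ small enough in terms of $C$, $\eta$ and $D$. Then every matrix within $C\varepsilon\bar\nu$ of $\chi(\bar H)$ preserves the cone $\{\|v^-\|\le\|v^+\|\}$. On this cone, it multiplies $\|v^+\|$ by at least $1+\eta\bar\nu/4\ge e^{\eta\bar\nu/8}$. By (10), this applies for $w$ steps to $v=\theta_n-\theta_n'$, for any $\theta,\theta'\in S$. Both orbits remain in $U$, so
$$\|v^-\|\le\|v^+\|\quad\Longrightarrow\quad\|v\|\le Ce^{-\eta\Gamma(q+\log n)/16}. \tag{11}$$

Let $e\in E(\bar\theta_n)$ be a unit eigenvector of $\bar H$ for $-\bar\nu$, so that $e=e^+$. Suppose that $\Pi v=t\,\Pi e$ for some $t\in\mathbb R$. Since $v\in\mathcal K$,
$$\|v-te\|\le\|v-\Pi v\|+|t|\,\|e-\Pi e\|\le|t|/5 .$$
Hence $\|v^-\|\le\|v^+\|$, and (11) applies. Thus every line in $E$ parallel to $\Pi e$ meets $x_n(S)$ in a set of diameter at most $Ce^{-\eta\Gamma(q+\log n)/16}$. Since $x_n(S)\subset\Pi U$, Fubini's theorem and (9) give
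$$\operatorname{vol}(S)\le Ce^{Cq}e^{-\eta\Gamma(q+\log n)/16}.$$

Choose $\Gamma$ so large that $\eta\Gamma/16\ge\max\{C+1,D+2\}$, and sum over $q$ and over the cells. The set of points for which $n$ is slow has measure at most $C\varepsilon^{-D}n^{-2}$. The Borel–Cantelli lemma proves the claim.

**Step 4: $L_n$ is bounded almost everywhere.** From now on, constants may depend on $\varepsilon$ and $\Gamma$. Take $\theta\in B$ with no slow index $n\ge n_0$, where $n_0\ge3$. We define $n_0<n_1<\cdots$ recursively, and write $G_i=\sum_{n_i\le j<n_{i+1}}g_j$.

If $\nu_{n_i}<1/n_i$, put $n_{i+1}=n_i+1$. Then $L_{n_{i+1}}-L_{n_i}\le n_i^{-2}$.

Otherwise, let $n_{i+1}$ be the least index for which $G_i>\varepsilon\nu_{n_i}$. Since $n_i$ is not slow, this index exists, and
$$n_{i+1}-n_i\le w_{n_i}\le\frac{2\Gamma(L_{n_i}+\log n_i)}{\nu_{n_i}} .$$
By minimality and the Lipschitz continuity of $\nu$, we have $\nu_j\le C\nu_{n_i}$ for $n_i\le j<n_{i+1}$. Therefore
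$$L_{n_{i+1}}-L_{n_i}\le C\nu_{n_i}(L_{n_i}+\log n_i)\le CG_i(L_{n_i}+\log n_i).$$

In both cases,
$$1+L_{n_{i+1}}\le(1+L_{n_i})\big(1+CG_i\log n_i+n_i^{-2}\big).$$
By Step 1, $\sum_iG_i\log n_i\le\sum_{j\ge1}g_j\log j<\infty$. Hence $\sup_nL_n<\infty$.

**Step 5: Conclusion.** Let $B_q=\{\theta\in B:\sup_nL_n\le q\}$. By Step 1, $x_n(B_q)$ lies in the $C(n+1)^{-\delta}$-neighborhood of $\Pi Z$ in $E$. The set $\Pi Z$ is compact and has dimension less than $s$, so the volumes of these neighborhoods tend to zero. Letting $n\to\infty$ in (9) gives $\operatorname{vol}(B_q)=0$. By Steps 3 and 4, the sets $B_q$, $q\in\mathbb N$, cover $B$ up to a null set. Thus $\operatorname{vol}(B)=0$. ∎

### Proof of Theorem 3

Take $y$ as in Proposition 3. By (F3), a gradient flow that does not eventually leave every compact subset of $\Omega$ converges to a critical point. The limit of a convergent gradient descent sequence is also critical.

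Let $T$ be the time-one map or the gradient descent map. Call a critical point *bad* if it is not regular or if its Hessian has a negative eigenvalue. For gradient descent, we consider only bad points with $\eta\lambda_{\max}(H)<1$.

Each bad point has a neighborhood $U$ in which only a null set of orbits stays forever. This follows from (F4) if the Hessian has a negative eigenvalue, and from Proposition 3 and Theorem 2 otherwise. The interiors of countably many such neighborhoods cover all bad points. An orbit converging to a bad point eventually stays in one of them. Its initial point therefore lies in a countable union of preimages of null sets under iterates of $T$.

These preimages are null. For the flow, $T$ is a diffeomorphism between open sets. For gradient descent, $\det DT$ is real-analytic on the connected set $\Omega$ and nonzero at any bad point. So $T$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null.

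Hence, for almost every initialization, the limit $\theta^*$ is regular and $H(\theta^*)\succeq0$. Lemma 1 shows that it is a local minimizer satisfying (1) and (2), with zero loss under full capacity.

Finally, (6) and (1) give $f(\theta_{n+1})-f(\theta^*)\le(1-c/\lambda_f)(f(\theta_n)-f(\theta^*))$ for large $n$. By (6), we also have $\|\theta_{n+1}-\theta_n\|\le C(f(\theta_n)-f(\theta^*))^{1/2}$. Both the loss and the parameters therefore converge linearly. ∎

### Proof of Theorem 4

By Proposition 1(a) and Theorem 3, it suffices to show that the flow is bounded. It exists for all time, because $\|\theta(t)-\theta(0)\|^2\le tf(\theta(0))$.

Let $Y$ be the label matrix, and let
$$G_k=(W_l\cdots W_{k+1})^\dagger(W_l\cdots W_1X-Y)(W_{k-1}\cdots W_1X)^\dagger$$
be the gradient of the loss with respect to $W_k$. Then $G_kW_k^\dagger=W_{k+1}^\dagger G_{k+1}$, and
$$\dot A_{kq}=-(A_{kr}\cdots A_{k(q+1)})^\dagger\,G_k\,(A_{k(q-1)}\cdots A_{k1})^\dagger .$$
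It follows that $D_{kq}=A_{kq}A_{kq}^\dagger-A_{k(q+1)}^\dagger A_{k(q+1)}$ is constant for $q<r$.

In setting (a), each $D_{kq}$ is positive definite. In setting (b), the matrix $[A_{k1},A_{k2}^\dagger]$ initially has full column rank almost everywhere, so $D_{k1}$ has $d$ positive eigenvalues. In both settings, $A_{kq}A_{kq}^\dagger\succeq D_{kq}$ gives $A_{kq}^\dagger A_{kq}\succeq cI_d$ for all $q<r$ and all times. The formula for $\dot A_{kr}$ then yields
$$\|G_k\|\le C\|\dot\theta\|. \tag{12}$$

Next, $\dot A_{kr}A_{kr}^\dagger=-G_k(W_k-I)^\dagger$ and $A_{k1}^\dagger\dot A_{k1}=-(W_k-I)^\dagger G_k$. Therefore
$$\frac{d}{dt}\Big(A_{kr}A_{kr}^\dagger-A_{(k+1)1}^\dagger A_{(k+1)1}\Big)=(G_k-G_{k+1})+(G_k-G_{k+1})^\dagger. \tag{13}$$

Suppose that the flow is unbounded. Choose times $t_n$ with $R_n:=\|\theta(t_n)\|=\max_{t\le t_n}\|\theta(t)\|\to\infty$. By (F5), the length of the trajectory up to time $t_n$ is $O(R_n)$. By (12) and (13), the matrix differentiated in (13) is $O(R_n)$ at time $t_n$.

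Pass to a subsequence along which $\theta(t_n)/R_n$ converges. List the limiting matrices from input to output as $M_1,\dots,M_{lr}$. They are not all zero. Dividing the bounds above by $R_n^2$ shows that $M_iM_i^\dagger=M_{i+1}^\dagger M_{i+1}$ for all $i<lr$. Hence all $M_i$ have the same positive norm, and
$$(M_{lr}\cdots M_1)^\dagger(M_{lr}\cdots M_1)=(M_1^\dagger M_1)^{lr}\ne0 .$$

On the other hand, $M_{lr}\cdots M_1$ is the limit of $R_n^{-lr}\,W_l\cdots W_1$. The product $W_l\cdots W_1$ is bounded, because the loss is nonincreasing and $X$ is invertible. So this limit is zero, a contradiction. ∎
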